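# Optimality and Sensitivity of Semilinear Bang-Bang Controls: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

We give a short proof of the sensitivity theorems of Felgenhauer (2004). The problems considered have a fixed horizon, a free right endpoint, a quadratic terminal cost, box constraints on the control, and an input matrix independent of the state. The reference extremal is assumed to be strictly bang-bang (Assumptions 1 and 2, Section 2), and any number of control components may switch simultaneously. In Section 3, the mean value theorem shows that every nearby control can be replaced, at no greater cost, by a bang-bang control with the reference structure (Lemma 1). When the Hessian with respect to the switching points is positive definite, this yields strict strong local optimality under small perturbations (Theorem 1). The last section derives the sensitivity differentials from a finite system of continuously differentiable equations. The same system shows that the shooting Jacobian is regular exactly when the Hessian is (Theorem 2).

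**Keywords:** bang-bang control, strong local optima, switching points, rearrangement, shooting method, sensitivity differentials

## 1. Introduction

The main result of Felgenhauer (2004, Theorem 2 and Lemma 6) computes the parameter derivatives of bang-bang switching points by a shooting method. The required linearized equations are obtained there by a sketched calculation with Dirac measures, and regularity of the shooting Jacobian is a hypothesis. Optimality of the perturbed extremals (Theorem 1 there; see also Kim and Maurer, 2003) is deduced from the sufficiency theorem of Agrachev *et al.* (2002). We prove all three statements without using that theorem or any lemma of these papers.

Sufficiency is the longest part of the known arguments. The Hamiltonian method constructs a piecewise smooth field of extremals and inverts its projection onto the state space (Agrachev *et al.*, 2002; Agrachev and Motta, 2026). Double switches require a separate analysis of the possible switching orders (Poggiolini and Spadini, 2010). Other routes use quadratic conditions for broken extremals (Milyutin and Osmolovskii, 1998), Riccati equations (Felgenhauer, 2005), or a curvature functional on measures (Christof and Wachsmuth, 2018). Closest to our statements is the work of Felgenhauer *et al.* (2009). It combines shooting (cf. Felgenhauer, 2008) with the Hamiltonian method to obtain local uniqueness, structural stability and optimality for simple and double switches. Several of these works allow state-dependent input matrices or endpoint constraints, which we do not treat.

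For the semilinear class, two observations suffice. First, near each switching point, we replace a competing control by the one-jump control with the same integral. A first-order argument shows that the cost does not increase. No field of extremals, Riccati equation or second-order remainder estimate is needed.

Second, we keep both the initial adjoint value and the switching points as unknowns. Eliminating the former gives the gradient of the switching point problem, and eliminating the latter gives the shooting function. The Hessian and the shooting Jacobian are therefore two Schur complements of one matrix. This gives the direct proof of Jacobian regularity asked for after Theorem 2 in (Felgenhauer, 2004). In view of the later work just cited, we claim no priority for local solvability of the shooting equation under second-order conditions.

The ingredients are classical. For a linear functional, our rearrangement is the inequality of Steffensen (1918), a case of the bathtub principle (Lieb and Loss, 2001, Thm. 1.14). Quantitative bathtub inequalities have been combined with shape Hessians to prove stability in the control of partial differential equations; see Chambolle *et al.* (2023) and the references there. Treating switching points as additional unknowns is customary in numerical shooting. For related determinant formulas for second variations, see Baranzini (2023).

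Section 2 fixes the setting, Section 3 reduces the problem to the switching points, and Section 4 proves the theorems. Besides calculus and linear algebra, we use only the Implicit Function Theorem, Gronwall's inequality, and differentiable dependence of ODE solutions on initial values and parameters.

## 2. Problem and Regularity Assumptions

For a real parameter $h$ near $0$, let $(\mathrm P_h)$ be the problem

$$\min\ J(u,h)=\tfrac12\|x(T)-b(h)\|^2$$

subject to

$$\dot x=f(t,x,h)+B(t,h)u,\qquad x(0)=a(h),\qquad |u_j|\le1,\quad j=1,\dots,m. \tag{1}$$

Here $x(t)\in\mathbb R^n$, and controls are measurable functions, identified when equal almost everywhere. The functions $a,b,B$ are of class $C^1$. The functions $f$ and $A=\nabla_xf$ are continuous and have continuous first derivatives with respect to $(x,h)$.

To every admissible pair $(x,u)$, optimal or not, we assign an adjoint $p$ and a switching function $\sigma$ by

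$$\dot p=-A^\top p,\qquad p(T)=x(T)-b(h),\qquad \sigma=B^\top p. \tag{2}$$

Let $x^0,p^0,\sigma^0$ belong to a reference control $u^0$ at $h=0$, and put $z^0=p^0(0)$. The following assumptions are in force throughout.

**Assumption 1.** (bang-bang extremal) We have $u^0=-\operatorname{sign}\sigma^0$ componentwise. Each $\sigma_j^0$ has finitely many zeros, all in $(0,T)$.

**Assumption 2.** (strict bang-bang property) At every zero of $\sigma^0_j$ we have $\dot\sigma^0_j\ne0$.

These are the assumptions of Felgenhauer (2004), except that $u^0$ need only satisfy the maximum principle and is not assumed optimal.

List all pairs $(t,j)$ with $\sigma_j^0(t)=0$ as $(t_s,j_s)$, $s=1,\dots,L$, so that $t_1\le\dots\le t_L$. Equal times represent simultaneous switches. The subscript $(s)$ selects component $j_s$ of a vector, or column $j_s$ of $B$. The jump $\Delta_s$ of $u^0_{(s)}$ at $t_s$ satisfies

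$$\Delta_s=-2\operatorname{sign}\dot\sigma^0_{(s)}(t_s),\qquad D_s:=-\Delta_s\,\dot\sigma^0_{(s)}(t_s)>0. \tag{3}$$

Choose $\delta>0$ so that the intervals $I_s=[t_s-\delta,t_s+\delta]$ lie in $(0,T)$, those belonging to the same component are disjoint, and $\dot\sigma^0_{(s)}\neq0$ on $I_s$. Let $E_j$ be the closure of $[0,T]\setminus\bigcup_{j_s=j}I_s$. Then $\sigma=\sigma^0$ satisfies

$$u^0_j\,\sigma_j<0\ \text{ on every }E_j,\qquad \Delta_s\,\dot\sigma_{(s)}<0\ \text{ on every }I_s. \tag{4}$$

These are strict inequalities on compact sets, and the control does not occur in

$$\sigma=B^\top p,\qquad \dot\sigma=(\dot B-AB)^\top p. \tag{5}$$

Hence (4) persists whenever $h$ is small, $\dot p=-A^\top p$, and $(x,p)$ is uniformly close to $(x^0,p^0)$.

Write $\|u\|_1=\sum_j\int_0^T|u_j|\,dt$. By Gronwall's inequality, the solution of (1), (2) exists for $(u,h)$ near $(u^0,0)$ in $L_1\times\mathbb R$, and depends continuously on $(u,h)$ in the uniform norm. We can therefore fix $\rho\in(0,2\delta)$ such that (4) holds for all $|h|<\rho$ and all $u$ in the convex set

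$$U=\{u:\ |u_j|\le1\text{ for all }j,\ \ \|u-u^0\|_1<\rho\}.$$

Any smaller $\rho$ would also do.

For $u,v\in U$ and $|h|<\rho$, we have the exact formula

$$J(u,h)-J(v,h)=\int_0^T\sigma^\top(u-v)\,dt, \tag{6}$$

*where $\sigma$ is the switching function of some control on the segment from $v$ to $u$.* Indeed, along the controls $v+\lambda(u-v)$, the derivative $\xi=\partial x/\partial\lambda$ solves $\dot\xi=A\xi+B(u-v)$, $\xi(0)=0$. Thus $\frac{d}{dt}(p^\top\xi)=\sigma^\top(u-v)$, and

$$\frac{dJ}{d\lambda}=p(T)^\top\xi(T)=\int_0^T\sigma^\top(u-v)\,dt .$$

The mean value theorem on $0\le\lambda\le1$ gives (6).

## 3. Reduction to Switching Points

Put $\tau^0=(t_1,\dots,t_L)$ and consider the open convex set

$$S=\Big\{\tau\in\mathbb R^L:\ 2\sum_s|\tau_s-t_s|<\rho\Big\}.$$

For $\tau\in S$, let $u^\tau$ be obtained from $u^0$ by moving the $s$-th jump from $t_s$ to $\tau_s\in I_s$, for every $s$. Then $u^\tau\in U$, and we define

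$$\phi(\tau,h)=J(u^\tau,h).$$

For any $\sigma$ satisfying (4), strict monotonicity on the intervals $I_s$ gives, almost everywhere,

$$u^\tau_j=-\operatorname{sign}\sigma_j\ \text{ on }E_j,\qquad u^\tau_{(s)}=-\operatorname{sign}\big(\sigma_{(s)}-\sigma_{(s)}(\tau_s)\big)\ \text{ on }I_s. \tag{7}$$

**Lemma 1.** *For every $u\in U$ there is $\tau\in S$ such that, for each $|h|<\rho$, we have $J(u,h)\ge\phi(\tau,h)$, with equality only if $u=u^\tau$.*

*Proof.* Set

$$\tau_s=t_s-\frac1{\Delta_s}\int_{I_s}(u-u^0)_{(s)}\,dt .$$

Then $2\sum_s|\tau_s-t_s|\le\|u-u^0\|_1<\rho$, so $\tau\in S$. Since $\int_{I_s}(u^\tau-u^0)_{(s)}\,dt=-\Delta_s(\tau_s-t_s)$, the function $(u-u^\tau)_{(s)}$ has integral zero over $I_s$.

Apply (6) with $v=u^\tau$. The resulting $\sigma$ satisfies (4) because $U$ is convex. For each $s$, subtract the constant $\sigma_{(s)}(\tau_s)$ from $\sigma_{(s)}$ on $I_s$, and call the result $\tilde\sigma$. This leaves the integral in (6) unchanged. By (7), $u^\tau=-\operatorname{sign}\tilde\sigma$. Since $|u_j|\le1$, it follows that

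$$J(u,h)-\phi(\tau,h)=\int_0^T\tilde\sigma^\top(u-u^\tau)\,dt=\sum_j\int_0^T|\tilde\sigma_j|\,|u_j-u_j^\tau|\,dt .$$

Each $\tilde\sigma_j$ is nonzero almost everywhere, which proves both claims. ■

Strong optimality compares all controls whose *states* are uniformly close. A standard estimate shows that Lemma 1 covers them.

**Lemma 2.** *There is $\varepsilon\in(0,\rho)$ such that $u\in U$ for every admissible pair $(x,u)$ of $(\mathrm P_h)$ with $|h|<\varepsilon$ and $\|x-x^0\|_\infty<\varepsilon$.*

*Proof.* By (1), $B(t,0)(u-u^0)=\dot x-\dot x^0+O(\varepsilon)$, uniformly in $t$ and $u$. Multiplying by $p^0$ and integrating by parts gives

$$\sum_j\int_0^T|\sigma^0_j|\,|u_j-u_j^0|\,dt=\int_0^T(p^0)^\top(\dot x-\dot x^0)\,dt+O(\varepsilon)\le K\varepsilon ,$$

with $K$ independent of $u$, $h$ and small $\varepsilon$. Hence, for every $\kappa>0$,

$$\|u-u^0\|_1\le \frac{K\varepsilon}{\kappa}+2\sum_j\operatorname{meas}\{t:|\sigma_j^0(t)|<\kappa\}.$$

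By Assumption 1, we can choose $\kappa$ so that the last term is less than $\rho/2$. Then choose $\varepsilon$ with $K\varepsilon/\kappa<\rho/2$. ■

We next establish smoothness in $\tau$. Let $Y=(X,P)(t;z,\tau,h)$ solve

$$\dot X=f(t,X,h)+Bu^\tau,\qquad \dot P=-A(t,X,h)^\top P,\qquad Y(0)=(a(h),z). \tag{8}$$

The state $X$ is independent of $z$, and $P=\Phi(t;\tau,h)z$ with an invertible fundamental matrix $\Phi$. With $C=\sum_iP_i\nabla_x^2f_i$, the homogeneous linearization of (8) is

$$\dot\xi=A\xi,\qquad\dot\pi=-A^\top\pi-C\xi. \tag{9}$$

Denote its transition matrix by $W(t,r)$. Variables used as subscripts indicate partial derivatives.

**Lemma 3.** *As functions of $(t,z,\tau,h)$, the adjoint $P$ is $C^1$, and the state $X$ is $C^1$ wherever $t\notin\{\tau_1,\dots,\tau_L\}$. For $t\ne\tau_s$,*

$$Y_{\tau_s}(t)=-\Delta_s\,k_s(t,\tau_s),\qquad k_s(t,r):=\mathbf 1_{\{r<t\}}\,W(t,r)\binom{B_{(s)}(r,h)}{0}. \tag{10}$$

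*Moreover, $P_{\tau_s}(t)=0$ for all $t\le\tau_s$.*

*Proof.* The derivatives in $z$ and $h$ solve the usual variational equations, whose coefficients and inhomogeneous terms depend continuously, in $L_1$, on $(z,\tau,h)$. These derivatives are therefore jointly continuous. The $t$-derivatives are given by (8) and are continuous on the stated sets.

Now replace $\tau_s$ by $\tau_s+\lambda$ and call the new solution $Y^\lambda$. The difference $Y^\lambda-Y$ solves a linear equation, forced by the change of control. Its matrix is the $Y$-Jacobian of the right-hand side of (8), averaged over the segment from $Y$ to $Y^\lambda$. As $\lambda\to0$, this matrix tends uniformly to that of (9), so its transition matrix tends uniformly to $W$. Variation of constants gives, for either sign of $\lambda$,

$$\frac{Y^\lambda(t)-Y(t)}{\lambda}=-\frac{\Delta_s}{\lambda}\int_{\tau_s}^{\tau_s+\lambda}k_s(t,r)\,dr+o(1).$$

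The kernel $k_s$ is jointly continuous in $(t,r,z,\tau,h)$ for $r\ne t$. Because $W(t,t)=I$, its $P$-block is also continuous at $r=t$, where it vanishes. Letting $\lambda\to0$ proves the formulas and the continuity of the remaining partial derivatives. ■

By Lemma 3, the residuals of the transversality and switching conditions,

$$R(z,\tau,h)=b(h)+P(T)-X(T),\qquad G_s(z,\tau,h)=-\Delta_s\,B_{(s)}(\tau_s,h)^\top P(\tau_s), \tag{11}$$

are $C^1$, even where switching points coincide. Both vanish at $(z^0,\tau^0,0)$.

We have $R_z=\Phi(T)$, and $R=0$ is equivalent to

$$z=\zeta(\tau,h):=\Phi(T)^{-1}\big(X(T)-b(h)\big).$$

For this $z$, the function $P$ is the adjoint (2) of $u^\tau$. Apply (6) to the controls with $s$-th jump at $\tau_s+\lambda$ and at $\tau_s$, divide by $\lambda$, and let $\lambda\to0$. This gives $\phi_{\tau_s}=-\Delta_s\sigma_{(s)}(\tau_s)$, where $\sigma$ belongs to $u^\tau$. In other words,

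$$\nabla_\tau\phi(\tau,h)=G\big(\zeta(\tau,h),\tau,h\big). \tag{12}$$

Thus $\nabla_\tau\phi$ is $C^1$ and vanishes at $(\tau^0,0)$. Differentiation at the reference point yields

$$Q:=\nabla_\tau^2\phi(\tau^0,0)=G_\tau-G_zR_z^{-1}R_\tau. \tag{13}$$

## 4. Sensitivity Results

We begin with Theorem 1 of Felgenhauer (2004). The neighborhood of optimality obtained here does not depend on $h$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $Q$ be positive definite. Then there are $\varepsilon>0$ and a $C^1$ map $h\mapsto\tau(h)$ with $\tau(0)=\tau^0$ such that the following holds for all small $h$. The control $u^{\tau(h)}$ and its state $x^h$ form the unique minimizer of $(\mathrm P_h)$ among the admissible pairs with $\|x-x^0\|_\infty<\varepsilon$. In particular, they provide a strict strong local minimum.*

*Proof.* Decrease $\rho$ so that $\nabla^2_\tau\phi$ is positive definite on $S\times(-\rho,\rho)$, and then take $\varepsilon$ from Lemma 2. The Implicit Function Theorem gives a $C^1$ solution $\tau(h)\in S$ of $\nabla_\tau\phi(\tau,h)=0$ with $\tau(0)=\tau^0$. By strict convexity, it is the unique minimizer of $\phi(\cdot,h)$ on $S$. By continuity, $\|x^h-x^0\|_\infty<\varepsilon$ for small $h$.

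For any admissible pair $(x,u)$ with $\|x-x^0\|_\infty<\varepsilon$, Lemmas 2 and 1 provide $\tau\in S$ such that

$$J(u,h)\ \ge\ \phi(\tau,h)\ \ge\ \phi(\tau(h),h).$$

Equality throughout forces $u=u^\tau$ and $\tau=\tau(h)$. ■

The shooting method starts from the discontinuous initial value problem

$$\dot x=f-B\operatorname{sign}\sigma,\quad \dot p=-A^\top p,\quad \sigma=B^\top p,\qquad x(0)=a(h),\quad p(0)=z, \tag{14}$$

and seeks a zero of

$$F(z,h)=b(h)+p(T,z,h)-x(T,z,h).$$

Let $\alpha$ stand for $h$ or a component of $z$. We shall show that the derivatives with respect to $\alpha$ at $(z^0,0)$ satisfy, between switching points,

$$\begin{aligned}
\dot x_\alpha&=Ax_\alpha+f_\alpha+B_\alpha u^0, & x_\alpha(0)&=a_\alpha,\\
\dot p_\alpha&=-A^\top p_\alpha-Cx_\alpha-A_\alpha^\top p^0,\qquad & p_\alpha(0)&=\partial z/\partial\alpha .
\end{aligned} \tag{15}$$

Here $z$ and $h$ are independent variables. The terms $f_\alpha,B_\alpha,A_\alpha,a_\alpha$ are explicit partial derivatives of the data and vanish unless $\alpha=h$. At a switching point $t$, the function $p_\alpha$ is continuous, while $x_\alpha$ jumps by

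$$[x_\alpha](t)=-\sum_{s:\,t_s=t}\frac{2\,\sigma_{(s),\alpha}(t)}{|\dot\sigma^0_{(s)}(t)|}\,B_{(s)}(t,0),\qquad \sigma_\alpha=B^\top p_\alpha+B_\alpha^\top p^0. \tag{16}$$

These are the multipoint problems (33)–(40) of Felgenhauer (2004), after the product $\Psi\Phi^\top=I$ of fundamental matrices is cancelled in the jump terms there. They determine $x_\alpha$ and $p_\alpha$ by forward integration.

The next theorem contains Theorem 2 and Lemma 6 of that paper. If $L=0$, empty products and determinants equal $1$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) For $(z,h)$ near $(z^0,0)$, problem (14) has a unique solution. Its control is $u^{\theta(z,h)}$, where $\theta$ is $C^1$ and $\theta(z^0,0)=\tau^0$. The function $F$ is $C^1$, and at $(z^0,0)$ we have*

$$F=0,\qquad F_z=p_z(T)-x_z(T),\qquad F_h=b_h+p_h(T)-x_h(T),$$

*with derivatives determined by (15), (16).*

*(b) At the reference point,*

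$$\det F_z\cdot\prod_{s=1}^LD_s=\det\Phi(T)\cdot\det Q. \tag{17}$$

*Hence $F_z$ is regular if and only if $Q$ is regular.*

*(c) Suppose that $F_z(z^0,0)$ is regular. For small $h$, the equation $F(z,h)=0$ then has a unique solution $z(h)$ near $z^0$. This solution and the switching vector $\tau(h)=\theta(z(h),h)$ are $C^1$, and*

$$z'(0)=-F_z^{-1}F_h,\qquad \tau_s'(0)=-\frac{\big(\sigma_h+\sigma_z\,z'(0)\big)_{(s)}(t_s)}{\dot\sigma^0_{(s)}(t_s)}. \tag{18}$$

*Equivalently, with $\Gamma(t,h)=B(t,h)^\top\Phi(t;\tau(h),h)$,*

$$\tau_s'(0)=-\frac{\big(\Gamma_h(t_s,0)\,z^0+\Gamma(t_s,0)\,z'(0)\big)_{(s)}}{\dot\sigma^0_{(s)}(t_s)}. \tag{19}$$

*If $Q$ is positive definite, the regularity hypothesis holds automatically, and $\tau(h)$ is the optimal switching vector of Theorem 1.*

*Proof.* (a) At the reference point,

$$\frac{\partial G_s}{\partial\tau_k}=D_s\,\mathbf 1_{\{s=k\}}-\Delta_s\,B_{(s)}(t_s,0)^\top P_{\tau_k}(t_s).$$

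For $k\ge s$ we have $t_s\le t_k$, so the last term vanishes by Lemma 3. Thus $G_\tau$ is lower triangular with positive diagonal entries $D_s$. By the Implicit Function Theorem, $G=0$ has a local $C^1$ solution $\tau=\theta(z,h)$.

Set $(x,p)=Y(\,\cdot\,;z,\theta(z,h),h)$. This pair is uniformly close to $(x^0,p^0)$, so $\sigma=B^\top p$ satisfies (4). In particular, its components have only simple zeros. The equation $G=0$ says that $\sigma_{(s)}(\theta_s)=0$ for all $s$. Hence (7) gives $u^\theta=-\operatorname{sign}\sigma$, and $(x,p)$ solves (14).

For uniqueness, suppose that another solution agrees with this one on a maximal interval $[0,t^*]$, where $0\le t^*<T$. By (5), the two switching functions have the same value and derivative at $t^*$. In each component, these two numbers are not both zero. The controls therefore agree just to the right of $t^*$. So do the solutions, which is a contradiction.

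We now have $F(z,h)=R(z,\theta(z,h),h)$, so $F$ is $C^1$ and $F(z^0,0)=0$. By Lemma 3, $\sigma$ is $C^1$ in $(t,z,h)$. Differentiating $\sigma_{(s)}(\theta_s(z,h),z,h)=0$ and the definition of $(x,p)$ gives

$$\theta_{s,\alpha}=-\frac{\sigma_{(s),\alpha}(t_s)}{\dot\sigma^0_{(s)}(t_s)},\qquad (x_\alpha,p_\alpha)=Y_\alpha+\sum_sY_{\tau_s}\,\theta_{s,\alpha}. \tag{20}$$

The term $Y_\alpha$ is the continuous solution of (15). By (10), $Y_{\tau_s}$ vanishes before $t_s$, jumps there by $(-\Delta_sB_{(s)},0)$, and solves (9) afterwards. The sum in (20) therefore satisfies (15), and by (3) its jumps are those in (16). Evaluation at $T$ gives $F_z$ and $F_h$.

(b) Since $\theta_z=-G_\tau^{-1}G_z$, we have $F_z=R_z-R_\tau G_\tau^{-1}G_z$. Together with (13), block elimination in the two possible orders gives

$$\det G_\tau\cdot\det F_z=\det\begin{pmatrix}R_z&R_\tau\\ G_z&G_\tau\end{pmatrix}=\det R_z\cdot\det Q .$$

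This is (17).

(c) The Implicit Function Theorem gives $z(h)$ and the first formula in (18). The second follows from (20) by the chain rule. By Lemma 3, $\Gamma$ is $C^1$, and differentiating $\sigma(t,z(h),h)=\Gamma(t,h)z(h)$ turns (18) into (19).

Finally, $R$ and $G$ both vanish at $(z(h),\tau(h),h)$, so $\nabla_\tau\phi(\tau(h),h)=0$ by (12). If $Q$ is positive definite, then $F_z$ is regular by (b), and the only stationary point of $\phi(\cdot,h)$ near $\tau^0$ is the one in Theorem 1. ■

**Remark.** Neither theorem requires a sign condition on $C$. To recover the convexity criterion of Felgenhauer (2004, Lemma 2), let $(\eta_k,\pi_k)$ be the $\tau_k$-derivative of $Y(t;\zeta(\tau,0),\tau,0)$ at $\tau^0$. It solves (9) piecewise, $\pi_k$ is continuous, and $\pi_k(T)=\eta_k(T)$. By (10) and (12),

$$Q_{sk}=D_s\mathbf 1_{\{s=k\}}+\eta_s(t_s+0)^\top\pi_k(t_s).$$

Integrating $\frac d{dt}(\eta_s^\top\pi_k)=-\eta_s^\top C\eta_k$ over $(t_s,T)$ gives, with $\eta=(\eta_1,\dots,\eta_L)$,

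$$Q=\operatorname{diag}(D_s)+\eta(T)^\top\eta(T)+\int_0^T\eta^\top C\,\eta\,dt .$$

Thus $Q$ is positive definite if $C$ is positive semidefinite along the reference extremal. By (17), the shooting Jacobian is then regular for any number of switching points. Lemma 5 of that paper proves this for a single switching time.
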